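# A SHARP THRESHOLD FOR UNIQUENESS OF SPARSE NON-NEGATIVE MATRIX FACTORIZATION WITH RANDOM FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse non-negative matrix factorization (sNMF) in the sense of Hoyer prescribes the ratios $\lambda$ and $\mu$ of 1-norm to 2-norm for the columns of the mixing matrix and the rows of the source matrix. We determine how many random components of an $m\times T$ data matrix these two numbers identify. The columns and rows are independent random rearrangements of two fixed vectors with $s$ and $d$ non-zero entries, none larger than a constant times their root mean square. We assume that $s$ and $d$ have the same order, are polynomially large, and are polynomially smaller than $m$ and $T$. Competing factorizations may have any number of components. Uniqueness then has a sharp threshold at

$$n_*=\frac{mT}{2s\log\frac ms+2d\log\frac Td+4\lambda\mu\sqrt{\log\frac ms\,\log\frac Td}}$$

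components, which is far more than both $m$ and $T$. With high probability, the generating factorization is the only one below the threshold, and every admissible component occurs in some exact factorization above it.

## 1. INTRODUCTION

Non-negative matrix factorization (NMF) writes a data matrix as a product $X=WH$ of non-negative factors [12]. Hoyer [9] added the requirement that the columns of $W$ and the rows of $H$ have a given sparseness. Theis, Stadlthanner and Tanaka [17] asked whether this makes the factors unique. They proved it for non-degenerate sources when there are two components, or when two solutions differ by a non-negative transformation. They left general uniqueness and the overcomplete case open.

The standard uniqueness theorems for NMF need separability [4], or need the number $n$ of components to equal the rank of $X$ [6, 10]. Uniqueness theorems for overcomplete dictionaries such as [7] restrict the number of non-zero entries in the competing solution, which Hoyer's constraint does not do. Closest to our setting is the work of Richard, Obozinski and Vert [15] on the convex hull of sparse rank-one matrices, whose statistical dimension bounds concern a single component. Simplicial faces of a convex hull of rank-one matrices are used in [11, 13] to identify sign components, again with $n$ equal to the rank.

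In this paper we find the asymptotically exact uniqueness threshold of sNMF for random factors with supports of comparable, polynomial size, theorem 2.3. The threshold is within a logarithmic factor of the point where the factors have as many non-zero entries as $X$ has entries. Below it, even the number of components is determined by the data. Section 3 collects estimates for random sums. In section 4 we prove uniqueness by constructing a dual certificate. Interpolating certificates are familiar from [3], and the use of independent blocks to correct them goes back to [8]. In section 5 we show that above the threshold there is no supporting functional at all.

## 2. SPARSE FACTORIZATION

### 2.1 Model and indeterminacies

Hoyer's sparseness of $x\in\mathbb R^k\setminus\{0\}$ is $\sigma(x)=(\sqrt k-\|x\|_1/\|x\|_2)/(\sqrt k-1)$. Prescribing it means prescribing $\|x\|_1/\|x\|_2$. After normalization, the columns of $W$ and the rows of $H$ therefore lie in

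$$M_W=\{u\in\mathbb R^m_{\ge0}:\|u\|_2=1,\ \|u\|_1=\lambda\},\qquad M_H=\{g\in\mathbb R^T_{\ge0}:\|g\|_2=1,\ \|g\|_1=\mu\}.$$

An sNMF of $X$ is a finite sum

$$X=\sum_j \tilde c_j\,u_jg_j^\top,\qquad \tilde c_j>0,\quad u_j\in M_W,\quad g_j\in M_H. \tag{1}$$

**Definition 2.1.** *The sNMF of $X$ is* unique *if all representations (1), with any number of terms, agree after reordering and after merging terms with the same pair $(u_j,g_j)$.*

**Lemma 2.2.** *Let $(w_i,h_i)\in M_W\times M_H$, $i\le n$, with the $w_ih_i^\top$ linearly independent. Suppose that a matrix $Y$ satisfies $u^\top Yg\le1$ on $M_W\times M_H$, with equality exactly at these pairs. Then $X=\sum c_iw_ih_i^\top$ has a unique sNMF for all $c_i\ge0$.*

*Proof.* Summing all entries in (1), as in [17, lemma 3.2], gives $\sum\tilde c_j=\sum c_i$. Pairing with $Y$ gives $\sum\tilde c_ju_j^\top Yg_j=\sum c_i$. So each $(u_j,g_j)$ is one of the given pairs, and linear independence determines the weights. □

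### 2.2 The threshold

Put $N=mT$ and fix $\eta>0$, $K\ge1$. Let $w\in M_W$ and $h\in M_H$ have exactly $s$ and $d$ non-zero entries. We assume throughout that

$$K^{-1}\le\frac ds\le K,\qquad N^\eta\le s\le N^{-\eta}\min(m,T),\qquad \|w\|_\infty\le\frac K{\sqrt s},\qquad\|h\|_\infty\le\frac K{\sqrt d}. \tag{2}$$

Let $w_1,\dots,w_n$ and $h_1,\dots,h_n$ be independent, uniformly random rearrangements of $w$ and $h$, with supports $S_i$ and $D_i$. They form the columns of $W$ and the rows of $H$. Set

$$\alpha=\sqrt{2\log(m/s)},\qquad\beta=\sqrt{2\log(T/d)},\qquad Q=\alpha^2s+\beta^2d+2\alpha\beta\lambda\mu,\qquad n_*=N/Q.$$

**Theorem 2.3 (Threshold).** *Assume (2) and fix $\varepsilon\in(0,1)$. With probability tending to one as $N\to\infty$, the following holds for all matrices $X=\sum_{i\le n}c_iw_ih_i^\top$ with $c_i>0$.*

*(i) If $n\le(1-\varepsilon)n_*$, the sNMF of $X$ is unique.*

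*(ii) If $n\ge(1+\varepsilon)n_*$, then $X$ is an interior point of the cone of matrices having an sNMF. Every pair in $M_W\times M_H$ occurs in an sNMF of $X$ with at most $N+1$ terms.*

For example, if $m=T$ and the components are indicators of random sets of size $\sqrt m$, then $n_*=m^{3/2}/(4\log m)$.

The first two terms of $Q$ are asymptotically twice the logarithm of the number of possible supports of a component, as in the threshold of Donoho and Tanner [5]. The third term is due to the form of Hoyer's constraint: a competing vector can carry its 2-norm on a few coordinates and its 1-norm on many others.

## 3. RANDOM SUMS

Both parts of the theorem will be reduced to $n\asymp n_*$, which we now assume. Put $L=\log N$, $p=s/m$ and $\tau=L^{-10}$. Let $\nu$ be a number of order $(sL)^{-1/2}$, to be fixed later. Then

$$n/N\asymp\nu^2,\qquad \alpha\asymp\beta\asymp\sqrt L,\qquad\lambda\asymp\mu\asymp\sqrt s.$$

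Constants $c,C>0$, also those implicit in $\lesssim$, may depend on $\eta,K,\varepsilon$. We write *whp* for "with probability tending to one". The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_\infty$ the largest absolute entry, and $\|\cdot\|_{\psi_1}$ the subexponential norm. The vector $x_A$ is $x$ with the entries outside $A$ set to zero. Every statement has a transposed version, which we use freely.

### 3.1 Regular vectors

The row indices are divided into *blocks*. In section 5 there is one block. In section 4 there are two, $A_0$ and $A_1$, with $|A_0|=\lfloor\kappa m\rfloor$ for a small constant $\kappa$. The column blocks $B_0,B_1$ are defined likewise. Let $P$ be the orthogonal projection onto the vectors with sum zero on each block.

We condition on which entries of $w$ and $h$ each rearrangement places in each block. By Hoeffding's inequality, whp every block receives its proportional share, up to a factor $1+o(1)$, of the support size, the 1-norm and the squared 2-norm of every $w_i$ and $h_i$. We fix such an outcome. The restrictions of the $w_i$ and $h_i$ to the blocks are then independent uniform rearrangements.

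A vector *attached to* $w_i$ is a vector $Px$, where $x$ is supported on $S_i$, $\|x\|_\infty\lesssim s^{-1/2}$, and $x_a$ depends only on the entry $w_{ia}$ and on the block of $a$. Inner products of vectors attached to the same $w_i$ are non-random.

**Lemma 3.1.** *Let $a_1,\dots,a_k$ be distinct, uniformly random points of a block of size $M$, where $k=o(M)$, and let $x\in\mathbb R^k$. There are independent uniform points $b_l$ of the block and numbers $x_l'=x_l+o(\|x\|_\infty)$ with*
$$\sum x_lPe_{a_l}=\mathbb E\Big[\sum x'_lPe_{b_l}\,\Big|\,a_1,\dots,a_k\Big].$$

*Proof.* Take $a_l=b_l$ if this point is still unused, and otherwise draw $a_l$ uniformly from the unused points. Given all the $a$'s, the point $b_l$ equals each of $a_1,\dots,a_{l-1}$ with probability $1/M$, and equals $a_l$ otherwise. So $x'$ has to solve a linear system whose matrix is within $2k/M$ of the identity in the row-sum norm. □

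By Jensen's inequality we may thus *pass to independent positions* when bounding the expectation of a convex function of attached vectors.

**Definition 3.2.** *A centred random vector $x\in\mathbb R^m$ is* regular *if*
$$\log\mathbb Ee^{\langle v,x\rangle}\lesssim\nu^2\|v\|^2\ \text{ for all }v,\qquad \log\mathbb Ee^{\langle v,x\rangle}\lesssim\|v\|^2/m\ \text{ if }\|v\|_\infty\le\sqrt s. \tag{3}$$

**Lemma 3.3.** *The following vectors are regular: attached vectors; $s^{-1/2}P\mathbf 1_V$, where $V$ contains each index independently with probability $\rho\le p$; and $\nu P\gamma$, where $\gamma$ is standard Gaussian on $S_i$ or on its intersection with a block.*

*Proof.* In the first two cases, lemma 3.1 and $e^y\le1+y+y^2e^{|y|}$ give
$$\log\mathbb Ee^{\langle v,x\rangle}\lesssim m^{-1}\|v\|^2\exp(C\|v\|_\infty/\sqrt s).$$
This proves the second bound in (3). Since $m\ge N^\eta s$, it also proves the first if $\|v\|_\infty\le cL\sqrt s$. The entries of $v$ above this level contribute $O(\|v\|^2/(sL))$ to $\langle v,x\rangle$ deterministically.

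In the third case the moment generating function is at most $\mathbb E\exp(\nu^2\|(Pv)_{S_i}\|^2/2)$. The first bound is immediate. The second follows from Hoeffding's comparison with sampling with replacement. □

By (3), whp any $n$ independent regular vectors of norm $O(1)$ have pairwise inner products $O(N^{-c})$. The same then holds for the uncentred families $(w_j)$ and $(\mathbf 1_{S_j}/\sqrt s)$. We call such families *nearly orthogonal*. The Gram matrix of any $L^{O(1)}$ members is within $N^{-c}$ of its diagonal. Hence a vector of norm $O(1)$ has inner product of modulus above $\tau$ with only $O(\tau^{-2})$ members.

**Lemma 3.4.** *Let $x\in\mathbb R^m$ and $y\in\mathbb R^T$ be independent and regular.*

*(i) $\|x^\top\Theta y\|_{\psi_1}\lesssim\nu^2\|\Theta\|_F$ for every matrix $\Theta$.*

*(ii) Let $\|u\|,\|g\|\le L$ and $\|u\|_\infty\le L/\sqrt s$. The truncated product $\langle u,x\rangle\langle g,y\rangle\mathbf 1\{|\langle g,y\rangle|\le C\tau\}$ has $\psi_1$-norm $O(L^{-9}/s)$. The truncation acts with probability at most $\exp(-N^c)$.*

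*Proof.* (i) Use the first bound in (3) twice to replace $x$ and $y$ in the moment generating function by $C\nu$ times standard Gaussian vectors.

(ii) With probability $1-4e^{-q}$ we have $|\langle u,x\rangle|\lesssim L\sqrt{q/m}+Lq/s$ and $|\langle g,y\rangle|\lesssim L\nu\sqrt q$. The truncated product is then $O\big(q(L^2\sqrt p+L\tau)/s\big)$. The last claim follows by taking $q=N^c$. □

We use this together with the bound
$$\log\mathbb Ee^{\xi}\le\mathbb E\xi+(\tfrac12+o(1))\,\mathbb E\xi^2+N^{-10}\qquad\text{if }\|\xi\|_{\psi_1}\lesssim L^{-2}, \tag{4}$$
obtained by separating the event $|\xi|>L^{-1/2}$.

Let $Y$ be a sum of at most $n$ independent terms, each a sum of $O(1)$ products $xy^\top$ as in lemma 3.4. For fixed $\Theta$, part (i), (4) and Chernoff's bound give
$$|\langle\Theta,Y\rangle|\le20\sqrt{L\operatorname{Var}\langle\Theta,Y\rangle}+CL^3\nu^2\|\Theta\|_F\qquad\text{with probability }1-N^{-100}. \tag{5}$$
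In particular $\|Y\|_\infty\lesssim\nu\sqrt L$ with probability $1-N^{-99}$.

### 3.2 Submatrices

**Lemma 3.5.** *Let $y_j$ be independent regular vectors with non-random norms $O(1)$. For $z\in\mathbb R^n$ and $2\le q\lesssim sL$,*
$$\Big\|\,\big\|\textstyle\sum z_jy_j\big\|^2-\sum z_j^2\|y_j\|^2\Big\|_{L_q}\lesssim\nu\sqrt q\,\|z\|^2 .$$

*Proof.* Write $\Sigma_I=\sum_{j\in I}z_jy_j$. The difference is $4\mathbb E_I\langle\Sigma_I,\Sigma_{I^c}\rangle$, where $I$ is a uniformly random subset. By (3) and Jensen's inequality, its $L_q$-norm $x$ satisfies $x\lesssim\nu\sqrt q\,\|z\|(\|z\|^2+x)^{1/2}$. Now use $\nu\sqrt q\lesssim1$. □

Let $F$ have columns $f_j$ attached to $w_j$. The matrix Bernstein inequality [18] gives $\|F\|^2\lesssim n/m$ with probability $1-N^{-100}$.

Next let $Y=\sum Y_j$ have at most $n$ terms, each a sum of $O(1)$ products of vectors attached to $w_j$ and $h_j$. Then $\sum Y_jY_j^\top$ depends only on $W$. By the same inequality it is whp within $N^{-c}n/m$ of its mean. For such $W$, fixed $u$ and $2\le q\lesssim sL$, lemma 3.5 gives
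$$\|Y^\top u\|^2=\mathbb E\|Y^\top u\|^2+O\big((\nu\sqrt q+N^{-c})\nu^2T\|u\|^2\big)\qquad\text{with probability }1-e^{-q}. \tag{6}$$

The next lemma gives a subgaussian estimate using the randomness of only one factor.

**Lemma 3.6.** *Whp $F$ has the following property. Let $y_j\in\mathbb R^T$ be independent and regular, and let $Y=\sum_{j\in J}f_jy_j^\top$ for any $J\subset[n]$. With $F$ held fixed, for all $\Theta$ and $2\le q\lesssim sL$,*
$$\big\|\langle\Theta,Y\rangle\mathbf 1\{\|Y\|_\infty\le\nu L\}\big\|_{L_q}\lesssim\nu\sqrt q\,\|\Theta\|_F .$$

*Proof.* Let $\|x\|_{(k)}$ be the Euclidean norm of the $k$ largest entries of $x$ in modulus. We first show that whp, for all $u$,
$$\|F^\top u\|_{(s)}\lesssim\|u\|,\qquad\|F^\top u\|_{(L^3s)}\lesssim\|u\|+L^4\|u\|_\infty. \tag{7}$$
The first bound follows from lemma 3.5 with $q=CsL$ and a net of $s$-sparse unit vectors $z$.

For the second it then suffices to bound $\langle u,Fz\rangle$ for $\|u\|\le1$, $\|u\|_\infty\le L^{-4}$ and $L^3s$-sparse $z$ with $\|z\|\le1$, $\|z\|_\infty\le s^{-1/2}$. Fix $z$ and pass to independent positions. The supremum over $u$ has mean $O(1)$. Each sum in it has variance $O(1/m)$ and independent centred terms of size $O(L^{-4}/s)$. Talagrand's inequality for empirical processes [1] bounds its $L_q$-norm by $C(1+\sqrt{q/m}+qL^{-4}/s)$. Taking $q=CL^4s$ allows a union bound over a net of the $z$, and proves (7).

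Now let $\|\Theta\|_F=1$ and $\Gamma=F^\top\Theta$, so that $\|\Gamma\|_F^2/T\lesssim\nu^2$. For any decomposition $\Gamma=\Gamma'+\Gamma''$ with disjoint supports, (3) gives
$$\|\langle\Theta,Y\rangle\|_{L_q}\lesssim\nu\sqrt q\,(1+\|\Gamma'\|_F)+q\|\Gamma''\|_\infty/\sqrt s .$$
If $q\le s/L$, let $\Gamma'$ consist of the $s$ largest entries. By (7), $\|\Gamma'\|_F\lesssim1$. Hence $\|\Gamma''\|_\infty\lesssim s^{-1/2}$, and the claim follows.

If $q>s/L$, first remove the entries of $\Theta$ of modulus above $L^{-6}$. On the stated event they contribute at most $\nu L^7\le\nu\sqrt q$. For the remaining matrix let $\Gamma'$ consist of the $L^3s$ largest entries. At most $L^3$ columns contain more than $s$ of them. So (7) gives $\|\Gamma'\|_F^2\lesssim1+L^3L^8L^{-12}\lesssim1$. Hence $\|\Gamma''\|_\infty\lesssim(L^3s)^{-1/2}$, which suffices. □

By (5), lemma 3.6 and a net argument, whp the following holds for such a sum $Y$ and all $k\le s$:
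$$\text{every }k\times k\text{ submatrix of }Y\text{ has norm }O(\sqrt{k/s}). \tag{8}$$
Let $\|Y\|_\square$ be the largest norm of an $s\times s$ submatrix. Sorting entries into groups of $s$ shows that
$$|u^\top Yg|\le\|Y\|_\square\,(\|u\|+\|u\|_1/\sqrt s)\,(\|g\|+\|g\|_1/\sqrt s). \tag{9}$$

**Lemma 3.7.** *Let $Z=\sum_{j\le n}x_jy_j^\top$, with $y_j$ attached to $h_j$ and $x_j$ regular. Let the pairs $(x_j,w_j)$ be independent of each other and of $H$. Assume $\max_j\|\operatorname{Cov}x_j\|=o(1/m)$, and $\max_j\|x_j\|=o(1)$ whp. Then whp $\|Z\|_\square=o(1)$ and, for all $j$,*
$$\|Zh_j-\langle y_j,h_j\rangle x_j\|_\infty+\|Z^\top w_j\|_\infty=o(s^{-1/2}).$$

*Proof.* We have $\operatorname{Var}\langle\Theta,Z\rangle=o(\nu^2)\|\Theta\|_F^2$. The last claim follows by separating the $j$-th term and applying (5) to the others.

For the first claim, let $(u,g)$ range over a net of $e^{O(sL)}$ pairs of $s$-sparse unit vectors. Write $u=u'+u''$, where $u'$ contains the entries of modulus above $L/\sqrt s$, and split $g$ likewise. By (8), $u'^\top Zg'=O(1/L)$.

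In $u''^\top Zg$, the terms with $|\langle g,y_j\rangle|>\tau$ number $O(\tau^{-2})$. Their sum is $o(1)$ by near orthogonality and $\|x_j\|=o(1)$. To the other terms apply lemma 3.4(ii), (4) and Chernoff's bound with parameter $t$, where $t/(sL)\to\infty$ slowly. Whp their sum is $o(t\nu^2)+O(sL/t)=o(1)$ throughout the net. The term $u'^\top Zg''$ is treated symmetrically. □

### 3.3 Domination of random sets

The theorem of Park and Pham [14] states the following. Let $\mathcal U$ be a non-trivial increasing family of sets whose minimal members have size at most $k$, where $k\ge2$. If its product measure at density $C\rho\log k$ is below $1/2$, then there is a family $\mathcal G$ with $\sum_{A\in\mathcal G}\rho^{|A|}\le1/2$ such that every member of $\mathcal U$ contains a member of $\mathcal G$.

**Lemma 3.8.** *Let $U$ be a random subset of a set $\Omega$ with $|\Omega|\le N^2$. Assume $\mathbb P(A\subset U)\le\rho^{|A|}$ for all $A$, where $\rho L^2\le1$. Then $U$ can be coupled with a set $V$, containing each point independently with probability $\rho L^2$, such that $\mathbb P(U\not\subset V)\le N^{-c}$.*

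*Proof.* Let an increasing family $\mathcal U$ have measure $x\in(0,1/2)$ at density $C\rho L$. Take $k=\lceil1/(2x)\rceil-1$ disjoint copies of $\Omega$. The sets whose trace on some copy lies in $\mathcal U$ have measure below $1/2$, so the theorem applies to them. The members of $\mathcal G$ lying within one copy cover that copy of $\mathcal U$. For some copy their total weight is at most $1/(2k)\le2x$. Hence $\mathbb P(U\in\mathcal U)\le\min(1,2x)$, a bound that is trivial for the other values of $x$.

The set $V$ dominates a union of $l\ge cL$ independent samples of density $C\rho L$. Therefore
$$\mathbb P(V\in\mathcal U)\ge1-(1-x)^l\ge\min(1,2x)-2^{-l}.$$
Strassen's coupling theorem finishes the proof. □

## 4. UNIQUENESS

Since lemma 2.2 allows zero weights, we may add components and assume $n=\lfloor(1-\varepsilon)n_*\rfloor$.

### 4.1 The certificate

Put $\vartheta=\varepsilon/4$ and $\nu=(1-\vartheta)/(\alpha\lambda+\beta\mu)$, so that $\vartheta+\nu\alpha\lambda+\nu\beta\mu=1$. Choose $\kappa\le1/2$ with $42\sqrt\kappa\le\vartheta\sqrt\eta/8$.

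For $x$ supported on $S_i$, let $x^\circ$ agree with $x$ on $S_i$, be constant on the rest of each block, and have block sums zero. Use the same notation for $D_i$. Define
$$Y_i=\vartheta\,w_i^\circ h_i^{\circ\top}+\nu\alpha\,\mathbf 1_{S_i}^\circ h_i^{\circ\top}+\nu\beta\,w_i^\circ\mathbf 1_{D_i}^{\circ\top},\qquad Y^\circ=\sum_iY_i .$$
The three terms are products of attached vectors, and
$$\|Y_i\|_F^2=1+\nu^2\alpha^2(s-\lambda^2)+\nu^2\beta^2(d-\mu^2)+o(1)\le\frac{Q}{(\alpha\lambda+\beta\mu)^2}+o(1).$$
The four block parts of $Y_i$ are uncorrelated. On each of them the covariance is $(1+o(1))\|Y_i\|_F^2/N$ times the projection $\Theta\mapsto P\Theta P$. Since $1-\varepsilon\le(1-\vartheta)^4$, this gives
$$n\operatorname{Var}\langle\Theta,Y_i\rangle\le(1+o(1))(1-\vartheta)^2\nu^2\|\Theta\|_F^2. \tag{10}$$
This is the only place in this section where the value of $n_*$ enters.

**Proposition 4.1.** *Whp there is a matrix $Y$ with $\|Y-Y^\circ\|_\square=o(1)$ such that, for all $i$,*
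$$\begin{aligned}(Yh_i)_a&=(1-\nu\alpha\lambda)w_{ia}+\nu\alpha\quad(a\in S_i),&(Yh_i)_a&\le(1-\vartheta/4)\nu\alpha\quad(a\notin S_i),\\ (Y^\top w_i)_t&=(1-\nu\beta\mu)h_{it}+\nu\beta\quad(t\in D_i),&(Y^\top w_i)_t&\le(1-\vartheta/4)\nu\beta\quad(t\notin D_i).\end{aligned} \tag{11}$$

The matrix $Y_i$ alone satisfies the conditions for index $i$. The other terms of $Y^\circ$ disturb the equations and may violate some of the inequalities. We repair the equations in section 4.2 and the inequalities in section 4.3.

### 4.2 The equations

Let $\Phi_iZ=((Zh_i)_{S_i},(Z^\top w_i)_{D_i})$ and $\Phi=(\Phi_i)_{i\le n}$. For a rectangle $R=A\times B$ whose sides are unions of blocks, put $\Phi_RZ=\Phi(PZ_RP)$. Write $\Phi_{R,I}$ for the part of $\Phi_R$ with indices in $I$. The range of $\Phi_R$ lies in
$$\mathcal E_R=\{(\xi_i,\zeta_i)_{i\le n}:\ \xi_i\in\mathbb R^{S_i\cap A},\ \zeta_i\in\mathbb R^{D_i\cap B},\ \langle w_i,\xi_i\rangle=\langle h_i,\zeta_i\rangle\}.$$

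We need a matrix inequality without a logarithm in its leading term. Let $\mathcal X$ be a sum of independent centred matrices of size $N^{O(1)}$, each of norm at most $b$. The sharp concentration inequality of Brailovskaya and van Handel [2, section 2.3], with dilation and Young's inequality, gives
$$\mathbb E\|\mathcal X\|\lesssim\|\mathbb E\mathcal X\mathcal X^*\|^{1/2}+\|\mathbb E\mathcal X^*\mathcal X\|^{1/2}+L^2\big(b+\|\operatorname{Cov}\mathcal X\|^{1/2}\big). \tag{12}$$
Here $\operatorname{Cov}\mathcal X$ is the covariance matrix of the entries.

**Lemma 4.2.** *Whp $\|\Phi_R\|\lesssim1$, and $\Phi_R\Phi_R^*\ge c$ on $\mathcal E_R$.*

*Proof.* We have $\Phi_{R,i}^*(\xi,\zeta)=P(\xi h_{i,B}^\top+w_{i,A}\zeta^\top)P$. Before centring, its squared norm is
$$\|\xi\|^2\|h_{i,B}\|^2+\|\zeta\|^2\|w_{i,A}\|^2+2\langle w_i,\xi\rangle\langle h_i,\zeta\rangle .$$
The last term is non-negative on $\mathcal E_R$. Centring changes the norm by a factor $1-o(1)$, because the supports are small. So the diagonal blocks of $\Phi_R\Phi_R^*$ are bounded above and below.

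It remains to show $\mathbb E\|\mathcal O\|=o(1)$ for the off-diagonal part $\mathcal O$. This part is additive over products of blocks, so let $A$ and $B$ be single blocks. We have $\mathcal O=4\mathbb E_I\Phi_{R,I}\Phi_{R,I^c}^*$. Fix $I$. By symmetry it suffices to bound the operator
$$\mathcal X:\ \Gamma\mapsto\big(((\Phi_{R,I^c}^*\Gamma)h_i)_{S_i}\big)_{i\in I}.$$
Condition on $W$ and on the $h_j$ with $j\notin I$, and put $\varphi=\|\Phi_{R,I^c}\|$. We may assume that $\|PW\|^2\lesssim n/m$ and that each row index lies in $O(np)$ of the sets $S_j$. The complementary event has probability at most $N^{-90}$ and contributes negligibly.

Pass to independent positions in the $h_i$, $i\in I$. Then $\mathcal X$ becomes $\sum_{i,l}x_{il}\mathcal A_{i,t_{il}}$, with at most $d$ terms for each $i$ and $|x_{il}|\lesssim d^{-1/2}$. Here $\mathcal A_{it}\Gamma$ is column $t$ of $\Phi^*_{R,I^c}\Gamma$, restricted to $S_i$ and placed in slot $i$. The terms are centred and have norm $O(\varphi/\sqrt d)$. Moreover,
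$$\|\mathbb E\mathcal X^*\mathcal X\|\lesssim np\,\varphi^2/T\lesssim\varphi^2/L .$$
The matrix $\mathbb E\mathcal X\mathcal X^*$ is block diagonal. At a unit vector $u\in\mathbb R^{S_i\cap A}$ its quadratic form is at most
$$\frac CT\sum_t\|\Phi_{R,I^c}(ue_t^\top)\|^2\lesssim\frac1T\sum_j\big(\|(Pu)_{S_j}\|^2+d\langle Pu,w_j\rangle^2\big)\lesssim\frac1L .$$
Finally, for a unit vector $g$ the operator $\sum_tg_t\mathcal A_{it}$ has rank at most $s$ and norm at most $\varphi$. Different $i$ occupy different slots, so $\|\operatorname{Cov}\mathcal X\|\lesssim s\varphi^2/T$.

Now (12) gives $\mathbb E\|\mathcal O\|\lesssim L^{-1/2}(1+\mathbb E\|\Phi_R\|)$. Since $\|\Phi_R\|^2\le C+\|\mathcal O\|$, it follows that $\mathbb E\|\mathcal O\|\lesssim L^{-1/2}$. □

For $E\in\mathcal E_R$, the matrix $\Phi_R^+E=\Phi_R^*(\Phi_R\Phi_R^*)^{-1}E$ therefore solves $\Phi Z=E$. We measure corrections by
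$$\|Z\|_\diamond=\|Z\|_\square+\sqrt s\max_{i,\,a\notin S_i}|(Zh_i)_a|+\sqrt s\max_{i,\,t\notin D_i}|(Z^\top w_i)_t| .$$

**Lemma 4.3.** *Let $B$ be a column block and $R=[m]\times B$. Whp $(W,H_B)$ has the following property. Suppose that, conditionally on $(W,H_B)$, a random $E\in\mathcal E_R$ satisfies*
$$\|\langle\Gamma,E\rangle\|_{L_q}\lesssim\nu\sqrt q\,\|\Gamma\|\qquad\text{for all }\Gamma\text{ and }2\le q\lesssim sL. \tag{13}$$
*Then the conditional mean of $\|\Phi_R^+E\|_\diamond$ is $o(1)$, uniformly in $E$.*

*Proof.* On matrices supported in $R$, the norm $\|\cdot\|_\diamond$ is within a constant factor of a maximum of $e^{O(sL)}$ linear forms. These forms and $\Phi_R$ are determined by $(W,H_B)$. By lemma 4.2, $(\Phi_R\Phi_R^*)^{-1}E$ also satisfies (13).

Generic chaining and the majorizing measure theorem [16] bound the expected maximum of a subgaussian process by a constant times that of the corresponding Gaussian process. For $e^{O(sL)}$ points the chaining uses only moments of order $O(sL)$. So the mean in question is $O(\mathbb E_\gamma\|\nu\Phi_R^*\gamma\|_\diamond)$, where $\gamma=(\gamma_i,\gamma_i')_i$ is standard Gaussian on $\bigoplus\mathbb R^{S_i}\times\mathbb R^{D_i\cap B}$. We have
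$$\nu\Phi_R^*\gamma=\sum_i(\nu P\gamma_i)(Ph_{i,B})^\top+\sum_i(Pw_i)(\nu P\gamma_i')^\top .$$
Lemma 3.7 applies to both sums because $\nu^2s=o(1)$. Also, whp the entries of $\nu P\gamma_i$ outside $S_i$, and of $\nu P\gamma'_i$ outside $D_i$, are $o(s^{-1/2})$. Hence $\|\nu\Phi_R^*\gamma\|_\diamond\to0$ in probability. The mean of a Gaussian seminorm is at most a constant times its median, and the claim follows. □

**Lemma 4.4.** *Whp there is $Z$ with $\|Z\|_\diamond=o(1)$ such that $Y^\circ-Z$ satisfies the equations in (11).*

*Proof.* We need $\Phi_iZ=\Phi_i\sum_{j\ne i}Y_j$ for all $i$. The right side is obtained from
$$E=(\xi_i,\zeta_i)_i=\Phi_{A\times B,I}\sum_{j\notin I}Y_j$$
by summing over the four products of blocks $A\times B$ and applying $4\mathbb E_I$.

Fix $A,B,I$, and let $A',B'$ be the other two blocks. Put $\xi_i'=\langle w_i,\xi_i\rangle w_{i,A'}/\|w_{i,A'}\|^2$ and split $E=E'+E''$, where
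$$E'=(\xi_i-\xi_i',0)_i\in\mathcal E_{[m]\times B'},\qquad E''=(\xi_i',\zeta_i)_i\in\mathcal E_{A'\times[T]}.$$
Given $(W,H_{B'})$, the vector $E'$ is a fixed linear image of $E$, by a map of norm $O(1)$. Condition further on the $h_i$ with $i\in I$. Then $\Phi_{A\times B,I}$ is fixed, while the $h_{j,B}$ with $j\notin I$ are still independent.

Consider the event that this operator has norm at most $C$ and that the three sums making up $\sum_{j\notin I}Y_j$ have entries at most $\nu L$ in modulus. By lemma 3.6, $E'$ times the indicator of this event satisfies (13). The same argument applies to $E''$ given $(W_{A'},H)$, since $\langle w_i,\xi_i\rangle=\langle h_i,\zeta_i\rangle$.

Solve for $E'$ and $E''$ on their respective rectangles, sum the solutions over $A,B$, and apply $4\mathbb E_I$. By lemma 4.3 the result has norm $o(1)$ whp. The indicators can be dropped. Indeed, on the event of lemma 4.2 all the solutions have norm at most $N^{10}$, and for each $I$ the entrywise bound fails with probability at most $N^{-90}$. □

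### 4.3 The inequalities

*Proof of proposition 4.1.* Split $[n]$ into $O(1/\kappa)$ groups of size at most $\kappa n$. Fix a group $J$ and put $Y'=\sum_{i\notin J}Y_i$. For $j\in J$,
$$\sum_{i\ne j}Y_ih_j=Y'h_{j,B_1}+Y'h_{j,B_0}+\sum_{i\in J\setminus\{j\}}Y_ih_j .$$
By (5) and (10), whp the first vector has entries at most $21\nu\sqrt L$. The other two together have entries at most $42\nu\sqrt{\kappa L}\le\vartheta\nu\alpha/8$. So only the positions in
$$U_j=\{a:(Y'h_{j,B_1})_a>(1-\vartheta/2)\nu\alpha\}$$
need a correction. We cover them by a random set that is independent of $(W,H_{B_0})$.

Let $k_0=\lfloor s/L^4\rfloor$. For a set $A$ of $k\le k_0$ rows put $v=Y'^\top\mathbf 1_A$. By (6) with $q=Ck_0L$, (10) and (8), whp all these vectors satisfy
$$\|v\|^2\le(1+o(1))(1-\vartheta)^2\nu^2Tk,\qquad\|v\|_{(k)}\lesssim k/\sqrt s. \tag{14}$$
Condition on $W$, $H_{B_0}$ and the $h_i$ with $i\notin J$, and assume (14).

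If $A\subset U_j$, then $\langle v,Ph_{j,B_1}\rangle>k(1-\vartheta/2)\nu\alpha$. The $k$ largest entries of $v$ contribute $O(k^{3/2}/s)=o(k\nu\alpha)$ to this inner product. The other entries are $O(L^{-2})$. For them, pass to independent positions and use Chernoff's bound with a parameter of order $\alpha/\nu$. Each term in the exponent is $O(1/L)$, and the variance of the sum is at most $(1+o(1))\|v\|^2/T$. Therefore
$$\mathbb P(A\subset U_j)\le\exp\Big(-(1-o(1))\frac{(1-\vartheta/2)^2}{(1-\vartheta)^2}\,\frac{k\alpha^2}2\Big)\le\rho^k,\qquad\rho:=p^{1+\vartheta}.$$
In particular $\mathbb P(|U_j|\ge k_0)\le(em\rho/k_0)^{k_0}\le N^{-100}$.

Replace $U_j$ by the empty set if $|U_j|\ge k_0$ or if (14) fails. Whp this changes nothing. The $U_j$ are conditionally independent. Hence, given only $(W,H_{B_0})$, the set $\bigcup_jU_j\times\{j\}\subset[m]\times[n]$ satisfies the hypothesis of lemma 3.8. We obtain independent Bernoulli sets $V_1,\dots,V_n$ of density $\rho L^2\le pN^{-c}$. They are independent of $(W,H_{B_0})$, and whp $U_j\subset V_j$ for all $j\in J$.

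Define
$$Z'=-21\nu\sqrt L\sum_{j\le n}(P\mathbf 1_{V_j})\,\frac{(Ph_{j,B_0})^\top}{\|Ph_{j,B_0}\|^2}.$$
Lemma 3.7 applies, since its conclusion for $Z'$ involves $H$ only through $H_{B_0}$. Whp $\|Z'\|_\square=o(1)$ and, entrywise,
$$Z'h_j=-21\nu\sqrt L\,\mathbf 1_{V_j}+o(s^{-1/2}),\qquad Z'^\top w_j=o(s^{-1/2}).$$

Let $R=[m]\times B_0$. We have $\langle\Gamma,\Phi Z'\rangle=\langle\Phi_R^*\Gamma,Z'\rangle$. By the transposed lemma 3.6, using only the randomness of the $V_j$, the vector $\Phi Z'\,\mathbf 1\{\|Z'\|_\infty\le\nu L\}$ satisfies (13). So whp $\|\Phi_R^+\Phi Z'\|_\diamond=o(1)$.

The matrix $Z'-\Phi_R^+\Phi Z'$ lies in the kernel of $\Phi$. It repairs the positions $U_j\setminus S_j$, and it raises no left side of an inequality in (11) by more than $o(s^{-1/2})$. Add these matrices for all groups, and their counterparts for the transposed inequalities, to the matrix $Y^\circ-Z$ of lemma 4.4. Since $\nu\alpha\asymp\nu\beta\asymp s^{-1/2}$, the sum satisfies (11). □

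### 4.4 The maxima of the certificate

The next proof contains a bound of Chevet type for the random part of $Y^\circ$, with the exact constant.

**Lemma 4.5.** *Whp every $(u,g)\in M_W\times M_H$ with $u^\top Yg\ge1$ is within $o(1)$ of some $(w_i,h_i)$.*

*Proof.* Let $\Delta=L^{-1/4}s^{-1/2}$. Every $u\in M_W$ is a convex combination of vectors obtained by rounding each entry to an adjacent multiple of $\Delta$, with the sum changed by at most $\Delta$. Their squared distance from $u$ is at most $\Delta(2\lambda+\Delta)=o(1)$. By bilinearity and (9), it suffices to treat rounded vectors $u,g$ with $u^\top Y^\circ g\ge1-o(1)$. These have $O(L^{1/4}s)$ non-zero entries.

Let $I$ be the set of $j$ with $\|u_{S_j}\|_1>\tau\sqrt s$ or $\|g_{D_j}\|_1>\tau\sqrt s$. By near orthogonality, $|I|\lesssim\tau^{-2}$. Put $S_I=\bigcup_{j\in I}S_j$ and define $D_I$ likewise. We claim that whp, for all rounded pairs,
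$$\sum_{j\notin I}u^\top Y_jg\le\nu\alpha\|u_{S_I^c}\|_1+\nu\beta\|g_{D_I^c}\|_1+o(1). \tag{15}$$
There are $e^{o(s)}$ possible sets $I$. We fix one and condition on its components. The union bounds below fail with probability at most $e^{-s}$, outside exceptional events that do not depend on $I$.

Let $\Lambda$ consist of those $a$ in the support of $u$ with $a\in S_I$ or $u_a>L^{1/4}/\sqrt s$. Define $\Lambda'$ likewise for $g$. The number of possible pairs $(u_\Lambda,g_{\Lambda'})$ is $e^{O(s\sqrt L)}$, for the following reasons:

- There are $O(s/\sqrt L)$ large entries to place.
- The other $O(L^{1/4}s)$ positions lie in given sets of size $O(sL^{20})$.
- The values can be assigned in $e^{O(L^{1/4}s)}$ ways.

Lemma 3.6 with $q=Cs\sqrt L$ thus gives
$$\sum_{j\notin I}u_\Lambda^\top Y_jg_{\Lambda'}=O(L^{-1/4}).$$
Its entrywise condition holds for all $I$ at once, because deleting $|I|$ terms changes an entry by $O(|I|/s)$.

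For the rest of $ug^\top$, set $x_a=u_a/\alpha$ off $\Lambda$ and $y_t=g_t/\beta$ off $\Lambda'$. Set $x_a=\infty$ on $\Lambda$ and $y_t=\infty$ on $\Lambda'$. With $z_{at}=\min(x_a,y_t)$ we have
$$ug^\top=u_\Lambda g_{\Lambda'}^\top+\int_0^\infty\Theta(z)\,dz,\qquad\Theta(z)_{at}=\frac{u_ag_t}{z_{at}}\mathbf 1\{z<z_{at}<\infty\}.$$
The matrix $\Theta(z)$ vanishes for $z\ge C\Delta$. Let $k(z)$ and $k'(z)$ count the finite $x_a$ and $y_t$ exceeding $z$. The matrix $\Theta(z)$ is determined by the restrictions of $u$ and $g$ to $\{x_a>z\}$ and $\{y_t>z\}$. Since $\binom mk\le\exp(\alpha^2k/2+s)$, the number of such restrictions with given $k,k'$ is at most
$$\exp\big(\tfrac12\alpha^2k+\tfrac12\beta^2k'+O(s\sqrt L)\big).$$

The finite $x_a$ and $y_t$ take $O(\sqrt L)$ values. So $\Theta(z)$ is a sum of $O(\sqrt L)$ matrices $\alpha\mathbf 1_Ag'^\top$ and $\beta u'\mathbf 1_B^\top$, where $|A|,|B|\lesssim L^{1/4}s$, $0\le u'\le u$ and $0\le g'\le g$. For $j\notin I$, the inner products of $u'$ and $g'$ with the attached vectors in $Y_j$ are $O(\tau)$. Hence $\langle\Theta(z),Y_j\rangle/\nu$ agrees with its termwise truncation from lemma 3.4(ii). This truncation has $\psi_1$-norm $O(L^{-7})$, and truncating changes the first two moments negligibly. Now (4), (10) and a union bound give
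$$\sum_{j\notin I}\langle\Theta(z),Y_j\rangle\le\frac\nu2\big(\|\Theta(z)\|_F^2+\alpha^2k(z)+\beta^2k'(z)\big)+O(\nu s\sqrt L).$$

We integrate over $z\le C\Delta$. The error term contributes $O(L^{-1/4})$. With $\ell=\alpha\|u_{\Lambda^c}\|_1+\beta\|g_{\Lambda'^c}\|_1$ we have $\int(\alpha^2k+\beta^2k')\,dz=\ell$. Summing over the supports of $u$ and $g$, we also have
$$\int\|\Theta(z)\|_F^2\,dz\le\sum_{a,t}u_a^2g_t^2\Big(\frac1{x_a}+\frac1{y_t}\Big)=(1+o(1))\,\ell .$$
This proves (15).

Up to $o(1)$, the terms with $j\in I$ contribute
$$\sum_{j\in I}\Big(\vartheta\langle u,w_j\rangle\langle g,h_j\rangle+\nu\alpha\|u_{S_j}\|_1\langle g,h_j\rangle+\nu\beta\langle u,w_j\rangle\|g_{D_j}\|_1\Big).$$
Near orthogonality gives $\sum_I\langle u,w_j\rangle^2\le1+o(1)$. It also gives $|S_i\cap S_j|\le sN^{-c}$, whence $\sum_I\|u_{S_j}\|_1\le\|u_{S_I}\|_1+o(\sqrt s)$. The same holds for $g$. Adding (15), we obtain
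$$u^\top Y^\circ g\le1-\vartheta\Big(1-\sum_I\langle u,w_j\rangle\langle g,h_j\rangle\Big)-\nu\alpha\sum_I\|u_{S_j}\|_1\big(1-\langle g,h_j\rangle\big)+o(1).$$
Both subtracted quantities are at least $-o(1)$, so both are $o(1)$.

The first shows that $\sum_I\langle u,w_j\rangle\ge1-o(1)$, hence $\sum_I\|u_{S_j}\|_1\gtrsim\sqrt s$. The second then gives an $i$ with $\langle g,h_i\rangle=1-o(1)$. The other $\langle g,h_j\rangle$, $j\in I$, have square sum $o(1)$. So the first also gives $\langle u,w_i\rangle=1-o(1)$. □

*Proof of theorem 2.3(i).* By (11), $w_i^\top Yh_i=1$. Suppose $u^\top Yg\ge1$. By lemma 4.5, $u=w_i+\xi$ and $g=h_i+\zeta$ for some $i$, with $\|\xi\|,\|\zeta\|=o(1)$. Put $x=\|u_{S_i^c}\|_1/\sqrt s$ and $y=\|g_{D_i^c}\|_1/\sqrt s$.

The vector $\xi$ has sum zero and is non-negative off $S_i$. So $\|\xi\|_1\le2\sqrt s\|\xi\|$ and $x\lesssim\|\xi\|$. Also $\langle\xi,w_i\rangle=-\|\xi\|^2/2$. The corresponding facts hold for $\zeta$. Thus (11) gives
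$$\xi^\top Yh_i+w_i^\top Y\zeta\le-c\,(\|\xi\|^2+\|\zeta\|^2+x+y). \tag{16}$$
From the definition of $Y_i$ we get $|\xi^\top Y_i\zeta|\lesssim(\|\xi\|^2+x)(\|\zeta\|^2+y)$.

Let $\delta$ be a small constant. Write $\xi=\xi'+\xi''$, where $\xi'$ keeps the entries on $S_i$ and the $\lceil\delta s\rceil$ largest other entries. Split $\zeta$ likewise. Apply lemma 3.6 to $Y^\circ-Y_i$, conditionally on $W$ and $h_i$, with $q=C\delta sL$ and a net. Whp, for all $i$ and all such vectors,
$$|\xi'^\top(Y-Y_i)\zeta'|\le C\sqrt\delta\,\|\xi\|\|\zeta\|.$$
Moreover $\|\xi''\|+\|\xi''\|_1/\sqrt s\lesssim x/\sqrt\delta$, and similarly for $\zeta''$. By (8) and (9), the remaining part of $\xi^\top(Y-Y_i)\zeta$ is $O(\delta^{-1/2}(x\|\zeta\|+y\|\xi\|))$.

For small $\delta$ and large $N$, these terms together are at most half the modulus of the right side of (16). Hence $\xi=\zeta=0$.

Finally, apply lemma 4.2 to the full rectangle and to the element having $(w_i,h_i)$ in slot $i$ and zero elsewhere. It gives $Z$ with $w_j^\top Zh_j=\delta_{ij}$. So the $w_ih_i^\top$ are linearly independent, and lemma 2.2 applies. □

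## 5. NON-UNIQUENESS

Adding an element of the cone to an interior point gives an interior point. We may therefore discard components and assume that $n/n_*\to1+\varepsilon$ and that $n$ is a multiple of a fixed large integer $r$. In this section there is one block on each side, and $\nu=Q^{-1/2}$.

### 5.1 Supporting functionals

Suppose that $X$ is not an interior point. Then some non-zero linear functional is non-positive on the cone and vanishes at $X$. Subtracting its mean entry gives a matrix $Y\ne0$ with entry sum zero, such that $u^\top Yg$ attains its maximum over $M_W\times M_H$ at every $(w_i,h_i)$.

This maximum is unchanged if the conditions $\|u\|=\|g\|=1$ are relaxed to $\|u\|,\|g\|\le1$, since the extreme points of the relaxed sets lie in $M_W$ and $M_H$. We call vectors in the relaxed sets *feasible*.

**Lemma 5.1.** *The maximum is positive. If it is normalized to one, then*
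$$|\langle Y,\Theta\rangle|\lesssim\frac N{\sqrt s}\|\Theta\|_\infty\qquad\text{for all }\Theta.$$
*If all rows or all columns of $\Theta$ are equal, the factor $N/\sqrt s$ can be replaced by $N/s$.*

*Proof.* Let $\Theta=P\Theta P$ and $\|\Theta\|_\infty\le1$. The vectors $u=\frac\lambda m(\mathbf 1\pm\Theta e_t)$ and $g=\frac12e_t+\frac{\mu-1/2}T\mathbf 1$ are feasible. The average of $ug^\top$ over $t$ is $\pm\frac\lambda{2N}\Theta$ plus a constant matrix.

For $\Theta=x\mathbf 1^\top$ with $x=Px$ and $\|x\|_\infty\le1$, use $u=\frac\lambda m(\mathbf 1\pm x)$ and $g=\frac\mu T\mathbf 1$. The transposed case is the same. Every matrix is a sum of a constant matrix and matrices of these three kinds, with comparable entries. This proves the bounds with the maximum as a factor. The maximum is positive because $Y\ne0$. □

From now on the maximum is one.

### 5.2 Exponential tilting

**Lemma 5.2.** *Let $G$ have row sums zero and $\|G\|_\infty\le L$. Let $GG^\top/T$ have diagonal entries at most $1+o(1)$ and other entries $O(N^{-c})$. Let $g$ be a uniformly random rearrangement of a non-negative unit vector with $O(s)$ non-zero entries, all $O(N^{-c})$. For $0<\theta\le1-c$ there is a function $\pi=\pi(g)\in\mathbb R^m_{\ge0}$ with the following properties.*

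*(i) $\|\pi\|_\infty\lesssim1/(sL^3)$ and $\|\pi\|_1\ge1+1/L$.*

*(ii) $\mathbb E\pi$ is a constant vector with sum $1+o(1)$.*

*(iii) Entrywise, $\mathbb E\,\pi g^\top=\theta\alpha G/N+\mathbf 1y^\top+o(1/N)$, where $y_t=(1+o(1))\|g\|_1/N$.*

*Proof.* Let $v=Pv$, $\|v\|_\infty\le L^2$ and $x=\langle v,g\rangle$. Let $x'$ be the value of $x$ after exchanging $g_t$ and $g_{t'}$. For any function $\phi$,
$$\mathbb E\,\phi(x)(g_t-g_{t'})=\tfrac12\mathbb E(\phi(x)-\phi(x'))(g_t-g_{t'}),\qquad x-x'=(v_t-v_{t'})(g_t-g_{t'}).$$
Conditioning on $g_t$ and $g_{t'}$ can be realized by two exchanges, which move $x$ by $O(N^{-c})$. Also $\mathbb E(g_t-g_{t'})^2=(2+O(N^{-c}))/T$ for $t\ne t'$. Averaging over $t'$ gives, for every $M>0$,
$$\operatorname{Cov}(e^x,g_t)=\frac{v_t+O(N^{-c})}T\,\mathbb Ee^x,\qquad|\operatorname{Cov}((e^x-M)_+,g_t)|\lesssim\frac{L^2}T\,\mathbb E[e^x;\,e^x>M/4]. \tag{17}$$
Integrating the first identity along the segment from $0$ to $v$ yields
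$$\log\mathbb Ee^x=\|v\|^2/(2T)+O(N^{-c}).$$

Let $\Pi_a$ be $\exp(\theta\alpha(Gg)_a)$ divided by its mean. The last formula gives $\mathbb E\Pi_a\Pi_b=1+o(1)$ for $a\ne b$. For fixed $\chi>0$ it also gives $\mathbb E\Pi_a^{1+\chi}\le p^{-\chi(1+\chi)\theta^2-o(1)}$. Choose $\chi$ with $(1+\chi)\theta^2$ bounded below one, and put $M=m/(sL^3)$. Then $\mathbb E[\Pi_a;\Pi_a>M/4]\le N^{-c}$.

Set
$$\pi^0_a=\frac{\min(\Pi_a,M)}{m\,\mathbb E\min(\Pi_a,M)},\qquad\pi=\pi^0+\big(1+1/L-\|\pi^0\|_1\big)_+\,\mathbf 1/m .$$
By (17), $\operatorname{Cov}(\pi^0_a,g_t)=(\theta\alpha G_{at}+o(1))/N$. The sum $\|\pi^0\|_1$ has mean one and variance $o(1)$. An exchange changes it by a factor $1+o(1)$. Hence the added mass has mean $o(1)$, even conditionally on any $g_t$. All three properties follow. □

### 5.3 The contradiction

*Proof of theorem 2.3(ii).* Define
$$G_i=\alpha\mathbf 1_{S_i}h_i^\top+\beta w_i\mathbf 1_{D_i}^\top,\qquad\theta=\sqrt{n_*/n},\qquad G=\theta\sum_iPG_iP,\qquad\omega=\langle Y,G\rangle/N .$$
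Since $\|G_i\|_F^2=Q$, the entries of $G$ have variance $1+o(1)$.

Split $[n]$ into $r$ equal groups, and let $G^{(l)}$ be $G$ without the terms of group $l$. By (5) and (6), whp $G$, the $G^{(l)}$ and their transposes satisfy the hypotheses of lemma 5.2. We derive incompatible bounds on $\omega$. None of the random events used depends on $Y$ or on the weights $c_i$.

*Lower bound.* Put $b_i=\max_{a\notin S_i}(Yh_i)_a$. We have
$$\mathbf 1_{S_i}^\top Yh_i\ge\lambda+(s-\lambda^2)b_i. \tag{18}$$
If $w$ is constant on its support, then $\mathbf 1_{S_i}=\lambda w_i$ and $s=\lambda^2$, so this is clear. Otherwise the active constraints of $M_W$ at $w_i$ have independent gradients. The multiplier rule gives $Yh_i=xw_i+y\mathbf 1$ on $S_i$, with $y\ge b_i$ and $x+y\lambda=1$. This implies (18).

For $i$ in group $l$, apply lemma 5.2 to $G^{(l)}$ and $g=h_i$, with the parameter $\theta/(1-1/r)$. For large $r$ this parameter is bounded below one. Let $\pi_i$ be the resulting vector with its entries on $S_i$ set to zero. Then $\|\pi_i\|_1\ge1$, and $\lambda\pi_i/\|\pi_i\|_1$ is feasible. So $\pi_i^\top Yh_i/\|\pi_i\|_1\le\min(b_i,1/\lambda)$, and therefore
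$$b_i\ge\pi_i^\top Yh_i-(\|\pi_i\|_1-1)/\lambda .$$
By Markov's inequality, the average of $\|\pi_i\|_1-1$ is $o(1)$ whp.

Given $G^{(l)}$, the matrices $\pi_ih_i^\top$ of group $l$ are independent. Their mean is $1-p$ times the one in lemma 5.2(iii). Their entries are non-negative, of size $O(s^{-3/2}L^{-3})$ and of mean $O(\sqrt s/N)$. By Bernstein's inequality, whp their average is entrywise within $O(1/(N\sqrt L))$ of its mean. The $G^{(l)}$ average to $(1-1/r)G$, so
$$\frac1n\sum_i\pi_ih_i^\top=\theta\alpha G/N+\mathbf 1y^\top+o(1/N),\qquad y_t=(1+o(1))\mu/N .$$
Since $Y$ has entry sum zero, lemma 5.1 now gives
$$\frac1n\sum_ib_i\ge\theta\alpha\omega-o(s^{-1/2}). \tag{19}$$

By Bernstein's inequality, whp the row and column means of $\sum G_i$ are within $N^{-c}$ of its overall mean. Lemma 5.1 thus gives $\frac1n\sum\langle Y,G_i\rangle=\theta Q\omega+o(\sqrt Q)$. Combining this with (18), (19) and their transposes,
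$$\theta Q\omega\ge\alpha\lambda+\beta\mu+\theta\big(\alpha^2(s-\lambda^2)+\beta^2(d-\mu^2)\big)\omega-o(\sqrt Q).$$
By the definition of $Q$, this says
$$\theta(\alpha\lambda+\beta\mu)\,\omega\ge1-o(1). \tag{20}$$

*Upper bound.* Fix $\theta'$ with $(1+\varepsilon)^{-1/2}<\theta'<1$. Let $u_0\in\mathbb R^m$ and $g_0\in\mathbb R^T$ be independent normalized indicators of uniformly random sets of size $k=\lceil s^{1/4}\rceil$. Lemma 5.2 with parameter $\theta'$ gives $\pi=\pi(g_0)$ for $G$ and $\pi'=\pi'(u_0)$ for $G^\top$. Put
$$u=(1-1/L)u_0+\lambda'\frac{\pi}{\|\pi\|_1},\qquad g=(1-1/L)g_0+\mu'\frac{\pi'}{\|\pi'\|_1},$$
where $\lambda'\sim\lambda$ and $\mu'\sim\mu$ are chosen so that the sums are $\lambda$ and $\mu$. The second summands have norm $O(L^{-3/2})$, so $u$ and $g$ are feasible. Taking the expectation over $u_0,g_0$ only,
$$\mathbb E\big[\|\pi\|_1\|\pi'\|_1\,u^\top Yg\big]\le1+o(1).$$

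Expand the left side into four terms, using the independence of $(\pi,g_0)$ and $(\pi',u_0)$.

- The term containing $\pi\pi'^\top$ vanishes, because $\mathbb E\pi$ and $\mathbb E\pi'$ are constant vectors.
- The term containing $u_0g_0^\top$ pairs $Y$ with a matrix whose entries are $O(k/N)$. By lemma 5.1 it is $o(1)$.
- By lemmas 5.2(iii) and 5.1, the two mixed terms are $(1+o(1))\theta'\alpha\lambda\omega+o(1)$ and $(1+o(1))\theta'\beta\mu\omega+o(1)$.

Hence $\theta'(\alpha\lambda+\beta\mu)\omega\le1+o(1)$. This contradicts (20), because $\theta\to(1+\varepsilon)^{-1/2}<\theta'$.

So whp $X$ is an interior point. For any $(u,g)\in M_W\times M_H$ and small $\delta>0$, the matrix $X-\delta ug^\top$ is then still in the cone. By Carathéodory's theorem it has an sNMF with at most $N$ terms. □

## 6. CONCLUSION

For random factors satisfying (2), the two sparseness levels of sNMF determine the components and their number up to the threshold $n_*$, and fail to do so beyond it. For this model, that answers the uniqueness question of [17], including its overcomplete case.

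Three questions remain open. We have not treated supports of very different sizes or of constant density. The alternative factorizations above the threshold may have more than $n$ terms, so prescribing $n$ as well could raise the threshold. Finally, our proof gives no efficient method for computing the unique factorization.
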